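\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mb}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mb K}
\newcommand{\G}{\mb G}
\newcommand{\CC}{\mb C}
\newcommand{\WW}{\mb W}
\newcommand{\HH}{\mb H}
\newcommand{\RR}{\mb R}
\newcommand{\LL}{\mb L}
\newcommand{\PP}{\mb P}
\newcommand{\Y}{\mb Y}
\newcommand{\D}{\mb D}
\newcommand{\eye}{\mb I}
\newcommand{\va}{\mb a}
\newcommand{\vb}{\mb b}
\newcommand{\vu}{\mb u}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\PSI}{\boldsymbol{\Psi}}
\newcommand{\PI}{\boldsymbol{\Pi}}
\newcommand{\DEL}{\boldsymbol{\Delta}}
\newcommand{\Gopt}{\G_{(r)}^{opt}}
\newcommand{\Gnys}{\G_{(r)}^{nys}}
\newcommand{\best}[1]{\llbracket #1\rrbracket_r}

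\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Sharp Comparison of Fixed-Rank Nystr\"om Approximations in Unitarily Invariant Norms: Worst-Case and Probabilistic Aspects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nystr\"om method compresses a large kernel matrix by means of $m$ landmark points. To reach a target rank $r<m$, one can truncate either the inner matrix (the standard method) or the whole approximation (the modified method). Pourkamali-Anaraki and Becker proved that the modified method is at least as accurate in the trace norm for in-sample landmark points, and showed by example that this can fail in the Frobenius norm. In this paper, we extend the comparison to all unitarily invariant norms and all landmark points. We prove two families of Ky Fan norm inequalities that contain the trace norm theorem, with coefficients that are optimal for every rank, every number of landmark points, and every eigenvalue gap. The worst-case ratio of the two errors is exactly $2^{1-1/p}$ in the Schatten $p$-norm, and the trace norm is the only norm in which it equals one. Random landmark points escape this worst case. Under uniform sampling and a nondegeneracy condition, we show that with probability tending to one the modified method is strictly more accurate in every unitarily invariant norm at once.
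\end{abstract}

\section{Introduction}\label{sec:intro}

Kernel machines describe a data set $\mb x_1,\ldots,\mb x_n$ through the inner products
\[
K_{ij}=\kappa(\mb x_i,\mb x_j)=\langle\Phi(\mb x_i),\Phi(\mb x_j)\rangle,
\]
where $\kappa$ is a positive semidefinite kernel with feature map $\Phi$. The resulting symmetric positive semidefinite (SPSD) matrix $\K\in\R^{n\times n}$ is often too large to store, so it is replaced by a matrix of small rank $r$. The best choice is the truncated eigenvalue decomposition $\best{\K}$, but computing it requires all of $\K$.

The Nystr\"om method \cite{WS} avoids this cost. Given landmark points $\mb z_1,\ldots,\mb z_m$, it forms the matrices with entries $C_{ij}=\kappa(\mb x_i,\mb z_j)$ and $W_{ij}=\kappa(\mb z_i,\mb z_j)$, and returns $\G=\CC\WW^\dagger\CC^T$. When $m>r$, the rank must still be reduced. The \emph{standard} and \emph{modified} methods return, respectively,
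\[
\Gnys=\CC\best{\WW}^\dagger\CC^T\qquad\text{and}\qquad\Gopt=\best{\CC\WW^\dagger\CC^T}.
\]
Both can be computed in time linear in $n$.

The main theorem of Pourkamali-Anaraki and Becker \cite[Theorem 3]{PB} compares them in the trace norm. If $\CC=\K\PP$ and $\WW=\PP^T\K\PP$ for some matrix $\PP$, as happens for in-sample landmark points, then
\begin{equation}\label{eq:PB}
\|\K-\Gopt\|_*\le\|\K-\Gnys\|_*.
\end{equation}
The same paper gives a $4\times4$ matrix for which the Frobenius norm errors are in the opposite order, $0.9409$ against $0.9397$. It also reports that the modified method was consistently better in the Frobenius norm on real data. Two questions remain. \emph{How much can the modified method lose in a norm other than the trace norm, and why does it usually lose nothing?} This paper addresses both.

\subsection{Contributions}
Let $\gamma=\lambda_{r+1}(\G)/\lambda_r(\G)\in[0,1]$. This ratio is a by-product of computing $\Gopt$. Our results are as follows.
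\begin{enumerate}
\item Theorem \ref{thm:main} shows that, for arbitrary landmark points and every $k$,
\[
\sum_{i=1}^k\lambda_i(\K-\Gopt)\le\sum_{i=1}^k\lambda_i(\K-\Gnys)+\frac1{2-\gamma}\sum_{i=k+1}^{k+\ell}\lambda_i(\K-\Gnys),
\]
where $\ell=\min\{k,r,m-r\}$. The case $k=n$ is \eqref{eq:PB}. A companion inequality bounds the ratio of the two errors in every unitarily invariant norm by an explicit function $1+h(\gamma)$, which increases from $4/3$ to $2$. The Frobenius norm ratio is at most $\sqrt{1+h(\gamma)}$ (Corollary \ref{cor:norms}).
\item Theorem \ref{thm:more} gives the same bounds for the effect of adding landmark points. This extends the trace norm monotonicity result \cite[Theorem 6]{PB}.
\item Theorem \ref{thm:sharp} proves that the coefficients $1/(2-\gamma)$ and $h(\gamma)$ are optimal for all $r<m$, all $k$, and every positive upper bound on $\gamma$. Without a gap assumption, the exact worst-case ratio is $2^{1-1/p}$ in the Schatten $p$-norm and $1+\ell/k$ in the Ky Fan $k$-norm. Inequality \eqref{eq:PB} characterizes the trace norm.
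\item Theorem \ref{thm:random} shows that, for uniformly sampled landmark points, \eqref{eq:PB} holds strictly in all unitarily invariant norms simultaneously, outside an event whose probability we bound explicitly. For the Gaussian kernel and a compactly supported data distribution with an eigenvalue gap at $r$, this probability tends to zero as $m,n\to\infty$, however slowly $m$ grows.
\end{enumerate}

The modified method was studied independently of \cite{PB} by Wang, Gittens and Mahoney \cite{WGM} and by Tropp et al.\ \cite{TYUC}. These works bound its error in terms of the optimal error for random sketches, and the spectral norm bounds in \cite{TYUC} carry an additive trace norm term. Later work treats kernel PCA \cite{SSRR} and kernel quadrature with general landmark points \cite{HOL}. Persson, Meyer and Musco \cite{PMM} transfer near-optimality to matrix functions using the ordering $\mb0\preceq\G\preceq\K$, and we adopt their practice of working from this ordering alone; see \cite{CS} for recent sharp transfer results.

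Apart from \cite{PB}, the closest result we know is due to Hallgren \cite{Hall}, who shows that Nystr\"om PCA captures at least as much variance as PCA on the landmark points. That is again a comparison of traces. We are not aware of an earlier sharp comparison of the two errors in another norm, or of a result like Theorem \ref{thm:random}. The gap-free Schatten upper bound also has a short direct proof (Remark \ref{rmk:easy}), so the main work here lies in the dependence on the gap, the matching examples, and the probabilistic result.

\subsection{Paper Organization}
Section \ref{sec:notation} collects notation and classical facts. Section \ref{sec:methods} puts the two methods in a common form and gives an example. Section \ref{sec:theory} proves the deterministic bounds, and Section \ref{sec:sharp} shows that they are sharp. Section \ref{sec:random} treats uniform sampling, and Section \ref{sec:conclusion} concludes.

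\section{Notation and Preliminaries}\label{sec:notation}

Matrices and vectors are real and are written in bold. Throughout, $1\le r<m$. The eigenvalues of an $n\times n$ SPSD matrix $\mb A$ are $\lambda_1(\mb A)\ge\lambda_2(\mb A)\ge\cdots$, with $\lambda_i(\mb A)=0$ for $i>n$. The matrix $\best{\mb A}$ keeps $r$ leading eigenpairs, and ties may be broken arbitrarily. We write $\mb A\preceq\mb B$ if $\mb B-\mb A$ is SPSD. All projectors are orthogonal, and $\PP_{\mathcal V}$ is the projector onto a subspace $\mathcal V$. The $N\times N$ matrix of ones is $\mb J_N$.

The spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $1\le p\le\infty$, the Schatten norm $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values. The Ky Fan norm $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values. The Euclidean length of a vector is $|\cdot|$.

We use the following facts about SPSD matrices; see \cite[Chapters III and IV]{Bhatia}.
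\begin{itemize}
\item \emph{Ky Fan's maximum principle.} $\|\mb A\|_{(k)}$ is the maximum of $\tr(\Y\mb A)$ over projectors $\Y$ of rank at most $k$.
\item \emph{Fan dominance.} If $\|\mb A\|_{(k)}\le\|\mb B\|_{(k)}$ for all $k$, then $\|\mb A\|\le\|\mb B\|$ in every unitarily invariant norm.
\item \emph{Weyl's inequality.} If $\mb0\preceq\HH\preceq\mb A$ and $\rank(\HH)\le r$, then $\lambda_i(\mb A-\HH)\ge\lambda_{r+i}(\mb A)$ for all $i$.
\end{itemize}

Two more classical results are needed in Section \ref{sec:random}.

\begin{lem}[Davis--Kahan \cite{DK}]\label{lem:DK}
Let $\PI$ and $\widehat\PI$ project onto $r$ leading eigenvectors of the SPSD matrices $\Sig$ and $\Sig+\DEL$, respectively. If $g=\lambda_r(\Sig)-\lambda_{r+1}(\Sig)>0$, then $\|\PI-\widehat\PI\|_2\le2\|\DEL\|_2/g$.
\end{lem}
This is trivial when $\|\DEL\|_2\ge g/2$. Otherwise it is the $\sin\Theta$ theorem with separation $g/2$.

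\begin{lem}[Berry--Esseen; see \cite{Shev}]\label{lem:BE}
Let $X_1,\ldots,X_m$ be i.i.d.\ with mean zero and variance $v>0$. The distribution function of $(mv)^{-1/2}\sum_jX_j$ differs from the standard normal one by at most $\Ex|X_1|^3/(v^{3/2}\sqrt m)$ at every point.
\end{lem}

\section{The Standard and Modified Nystr\"om Methods}\label{sec:methods}

The feature vectors of the data and the landmark points span a finite-dimensional space. Write them in an orthonormal basis, as the columns of matrices $\PSI$ and $\D$, respectively. Then
\[
\K=\PSI^T\PSI,\qquad\CC=\PSI^T\D,\qquad\WW=\D^T\D.
\]
The landmark points need not belong to the data set. The setting of \eqref{eq:PB} is the case $\D=\PSI\PP$.

By the singular value decomposition (SVD) of $\D$, the matrix $\D\WW^\dagger\D^T$ projects onto the range of $\D$. Likewise, $\D\best{\WW}^\dagger\D^T$ projects onto $\min\{r,\rank(\D)\}$ leading left singular vectors of $\D$. Multiplying these nested projectors by $\PSI^T$ and $\PSI$ gives
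\begin{equation}\label{eq:chain}
\mb0\preceq\Gnys\preceq\G\preceq\K.
\end{equation}
This description by projectors is well known; see \cite[Proposition A.2]{TYUC}, where it is attributed to Gittens, and \cite[Lemma 1]{HOL}. It lets us treat out-of-sample landmark points exactly, without the perturbation argument of \cite[Theorem 8]{PB}.

We call a matrix $\HH$ \emph{admissible} if $\mb0\preceq\HH\preceq\G$ and $\rank(\HH)\le r$. Both $\Gnys$ and $\Gopt$ are admissible. The modified method picks the admissible matrix closest to $\G$. It can lose because the unseen residual $\K-\G$ may line up with the part of $\G$ that it discards.

\begin{exa}\label{ex:gauss}
Use the Gaussian kernel $\kappa(x,y)=2^{-(x-y)^2/2}$ on the real line. Place two data points at $0$, then $2N$ points at $1$, and $N+3$ points at a location $x_0$. The landmark points are the two points at $0$ and one point at $x_0$, and $r=1$. As $x_0\to\infty$, the rank of $\WW$ stays equal to two, and
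\[
\WW\to\mb J_2\oplus1,\qquad\G\to\mb c\mb c^T\oplus\mb J_{N+3},\qquad\mb c=(1,1,2^{-1/2},\ldots,2^{-1/2})^T.
\]
In the limit, the standard method keeps $\mb c\mb c^T$, and its error has the nonzero eigenvalues $N+3$ and $N$. Since $|\mb c|^2=N+2$, the modified method keeps $\mb J_{N+3}$. Its error contains $\mb J_{2N}$ as a principal submatrix, so it has an eigenvalue of at least $2N$. The ratio of the Schatten $p$-norm errors is therefore at least $2^{1-1/p}N/(N+3)$.
\end{exa}

\section{Main Theoretical Results}\label{sec:theory}

Recall that $\gamma=\lambda_{r+1}(\G)/\lambda_r(\G)$. We set $\gamma=0$ if $\lambda_r(\G)=0$. Let $\gamma_*=(\sqrt5-1)/2$, so that $\gamma_*^2=1-\gamma_*$, and define
\[
h(\gamma)=\begin{cases}\dfrac{1}{1-\gamma+2\sqrt{1-\gamma}},&0\le\gamma\le\gamma_*,\\[2ex]\gamma,&\gamma_*\le\gamma\le1.\end{cases}
\]
This function is continuous and increases from $h(0)=1/3$ to $h(1)=1$.

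We first reformulate the comparison as a sum of two-dimensional problems. Call $(\va,\vb)$ a \emph{$\gamma$-pair} if, for some vector $\mb f$ and some angle $\theta$,
\begin{equation}\label{eq:pair}
\vb=\cos\theta\,\va+\sin\theta\,\mb f,\qquad\va^T\mb f=0,\qquad|\va|^2\le\gamma|\mb f|^2.
\end{equation}
In the next lemma, $\va$ is a component of $\G$ discarded by the modified method, and $\vb$ is a component discarded by its competitor. The proof uses the classical principal vectors of two subspaces \cite{BG}, after both subspaces have been cut down to suit a given test projector.

\begin{lem}\label{lem:reduce}
Let $\HH$ be admissible and let $\Y$ be a projector of rank at most $k$. There are $\gamma$-pairs $(\va_1,\vb_1),\ldots,(\va_q,\vb_q)$, with $0\le q\le\min\{k,r,m-r\}$, such that
\[
\sum_{j=1}^q\vb_j\vb_j^T\preceq\G-\HH,\qquad
\tr\big(\Y(\HH-\Gopt)\big)\le\sum_{j=1}^q\big(|\Y\va_j|^2-|\Y\vb_j|^2\big).
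\]
\end{lem}

\begin{proof}
Use the eigenvalue decomposition that defines $\Gopt$ to write $\G=\LL\LL^T$, where $\LL\in\R^{n\times m}$ and $\LL^T\LL=\diag(\lambda_1(\G),\ldots,\lambda_m(\G))$. Let $\mathcal U\subset\R^m$ be spanned by the first $r$ coordinate vectors, and let $\mathcal V=\mathcal U^\perp$. Then $\G-\Gopt=\LL\PP_{\mathcal V}\LL^T$.

Since $\mb0\preceq\HH\preceq\LL\LL^T$, we have $\HH=\LL\mb M\LL^T$, where $\mb M=\LL^\dagger\HH(\LL^\dagger)^T$ satisfies $\mb0\preceq\mb M\preceq\eye$ and $\rank(\mb M)\le r$. Choose a subspace $\mathcal N\subset\ker\mb M$ of dimension $m-r$. Then $\mb M\preceq\eye-\PP_{\mathcal N}$, so
\begin{equation}\label{eq:N}
\LL\PP_{\mathcal N}\LL^T\preceq\G-\HH.
\end{equation}

Next we remove the common part $\mathcal O=\mathcal V\cap\mathcal N$. Put $\mathcal V_1=\mathcal V\cap\mathcal O^\perp$ and $\mathcal N_1=\mathcal N\cap\mathcal O^\perp$. These spaces have the same dimension, which is at most $\min\{r,m-r\}$ because $\dim\mathcal O\ge m-2r$. The projector $\PP_{\mathcal V}$ maps $\mathcal N_1$ into $\mathcal V_1$. By \eqref{eq:N},
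\begin{equation}\label{eq:diff}
\HH-\Gopt\preceq\LL(\PP_{\mathcal V}-\PP_{\mathcal N})\LL^T=\LL(\PP_{\mathcal V_1}-\PP_{\mathcal N_1})\LL^T.
\end{equation}

Let $\mathcal V_2\subset\mathcal V_1$ be the range of $\PP_{\mathcal V_1}\LL^T\Y$, and let $q=\dim\mathcal V_2\le\min\{k,r,m-r\}$. If $\mb v\in\mathcal V_1$ is orthogonal to $\mathcal V_2$, then $\Y\LL\mb v=\mb0$. The space $\{\mb w\in\mathcal N_1:\PP_{\mathcal V}\mb w\in\mathcal V_2\}$ has dimension at least $\dim\mathcal N_1-(\dim\mathcal V_1-q)=q$. Choose a $q$-dimensional subspace $\mathcal N_2$ of it. The SVD of the contraction $\PP_{\mathcal V}:\mathcal N_2\to\mathcal V_2$ gives orthonormal bases $(\mb w_j)$ of $\mathcal N_2$ and $(\mb v_j)$ of $\mathcal V_2$ with $\PP_{\mathcal V}\mb w_j=\cos\theta_j\,\mb v_j$. Hence
\[
\mb w_j=\cos\theta_j\,\mb v_j+\sin\theta_j\,\vu_j
\]
for some unit vectors $\vu_j\in\mathcal U$.

Set $\va_j=\LL\mb v_j$, $\vb_j=\LL\mb w_j$ and $\mb f_j=\LL\vu_j$. As $\LL^T\LL$ is diagonal, we have $\va_j^T\mb f_j=0$ and
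\[
|\va_j|^2\le\lambda_{r+1}(\G)=\gamma\lambda_r(\G)\le\gamma|\mb f_j|^2.
\]
Thus $(\va_j,\vb_j)$ is a $\gamma$-pair. The first claim follows from \eqref{eq:N} and $\mathcal N_2\subset\mathcal N$. The second follows from \eqref{eq:diff}, since $\tr(\Y\LL\PP_{\mathcal V_1}\LL^T)=\sum_j|\Y\va_j|^2$ and $\tr(\Y\LL\PP_{\mathcal N_1}\LL^T)\ge\sum_j|\Y\vb_j|^2$.
\end{proof}

The two-dimensional problem can be solved explicitly.

\begin{lem}\label{lem:plane}
For every $\gamma$-pair $(\va,\vb)$ and every projector $\Y$,
\[
|\Y\va|^2-|\Y\vb|^2\le\min\Big\{\frac{|(\eye-\Y)\vb|^2}{2-\gamma},\;h(\gamma)|\vb|^2\Big\}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:pair}, $|\va|\le|\vb|$. The case $\vb=\mb0$ is therefore trivial, and we scale so that $|\vb|=1$. Put $\delta=1-\gamma$, $\alpha=|\va|^2$ and $t=\sin^2\theta\,|\mb f|^2\in[0,1]$. Then $\alpha\cos^2\theta=1-t$ and $\alpha\sin^2\theta\le\gamma t$, so
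\[
(\va^T\vb)^2=\alpha(1-t),\qquad\alpha\le1-\delta t.
\]
For $\omega\ge0$, the nonzero eigenvalues of $\va\va^T-\omega\vb\vb^T$ are those of the $2\times2$ matrix $\diag(1,-\omega)[\va,\vb]^T[\va,\vb]$. Its characteristic polynomial is
\begin{equation}\label{eq:chi}
\chi_\omega(x)=x(x+\omega)-\alpha(x+\omega t).
\end{equation}
Since $\chi_\omega(0)\le0$, at most one root is positive. Consequently,
\begin{equation}\label{eq:test}
x>0\ \text{ and }\ \chi_\omega(x)\ge0\quad\Longrightarrow\quad|\Y\va|^2-\omega|\Y\vb|^2\le x.
\end{equation}

First take $x=1/(1+\delta)=1/(2-\gamma)$ and $\omega=1-x=\delta x$. Then
\[
\chi_\omega(x)\ge x-x(1-\delta t)(1+\delta t)\ge0.
\]
By \eqref{eq:test}, $|\Y\va|^2-|\Y\vb|^2\le x(1-|\Y\vb|^2)$, which is the first bound.

Now take $\omega=1$ and $x=h(\gamma)$. Then
\begin{equation}\label{eq:factor}
\chi_1(x)\ge x^2-(1-\delta x)t+\delta t^2=\begin{cases}(x-\sqrt\delta\,t)^2,&\gamma\le\gamma_*,\\(1-t)(\gamma^2-\delta t),&\gamma\ge\gamma_*.\end{cases}
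\end{equation}
Here we used $1-\delta x=2\sqrt\delta\,x$ in the first case and $1-\delta\gamma=\delta+\gamma^2$ in the second. Both expressions are nonnegative, because $\gamma^2\ge\delta$ when $\gamma\ge\gamma_*$. So \eqref{eq:test} gives the second bound.
\end{proof}

We can now compare the modified method with the standard method, and with every other admissible matrix.

\begin{thm}[Modified versus standard Nystr\"om in every Ky Fan norm]\label{thm:main}
Let the kernel and the $m$ landmark points be arbitrary. Let $\HH$ be admissible, for example $\HH=\Gnys$, and put $\RR=\K-\HH$. For every $k\ge1$, with $\ell=\min\{k,r,m-r\}$,
\begin{align}
\|\K-\Gopt\|_{(k)}&\le\|\RR\|_{(k)}+\frac1{2-\gamma}\sum_{i=k+1}^{k+\ell}\lambda_i(\RR),\label{eq:A}\\
\|\K-\Gopt\|_{(k)}&\le\|\RR\|_{(k)}+h(\gamma)\sum_{i=1}^{\ell}\lambda_i(\RR).\label{eq:B}
\end{align}
\end{thm}

\begin{proof}
Let $\Y$ be a projector of rank at most $k$, and take the pairs from Lemma \ref{lem:reduce}. We have
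\begin{equation}\label{eq:split}
\tr\big(\Y(\K-\Gopt)\big)=\tr(\Y\RR)+\tr\big(\Y(\HH-\Gopt)\big),
\end{equation}
and $\sum_j\vb_j\vb_j^T\preceq\G-\HH\preceq\RR$ by \eqref{eq:chain}.

Let $\Y'$ project onto the span of the vectors $(\eye-\Y)\vb_j$. Then $\Y+\Y'$ is a projector of rank at most $k+\ell$, and
\[
\sum_j|(\eye-\Y)\vb_j|^2=\sum_j|\Y'\vb_j|^2\le\tr(\Y'\RR).
\]
Put $\xi=1/(2-\gamma)\le1$. By the first bound of Lemma \ref{lem:plane}, the quantity \eqref{eq:split} is at most
\begin{align*}
\tr(\Y\RR)+\xi\tr(\Y'\RR)&=(1-\xi)\tr(\Y\RR)+\xi\tr\big((\Y+\Y')\RR\big)\\
&\le(1-\xi)\|\RR\|_{(k)}+\xi\|\RR\|_{(k+\ell)}.
\end{align*}
Since $\K-\Gopt$ is SPSD, maximizing over $\Y$ proves \eqref{eq:A}.

The matrix $\sum_j\vb_j\vb_j^T$ has rank at most $\ell$, so its trace is at most $\|\G-\HH\|_{(\ell)}$. The second bound of Lemma \ref{lem:plane} then gives
\begin{equation}\label{eq:inner}
\tr\big(\Y(\HH-\Gopt)\big)\le h(\gamma)\|\G-\HH\|_{(\ell)}\le h(\gamma)\|\RR\|_{(\ell)}.
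\end{equation}
Substituting this in \eqref{eq:split} and maximizing over $\Y$ proves \eqref{eq:B}.
\end{proof}

For $k=n$, the sum in \eqref{eq:A} vanishes. This recovers \eqref{eq:PB}, now for every kernel and all landmark points, including K-means centroids. The other values of $k$ control the other norms.

\begin{cor}\label{cor:norms}
For every admissible $\HH$, we have $\|\K-\Gopt\|\le c\,\|\K-\HH\|$, where
\begin{enumerate}
\item[(i)] $c=1+h(\gamma)$ for every unitarily invariant norm;
\item[(ii)] $c=1+\ell/((2-\gamma)k)\le1+\ell/k$ for the Ky Fan $k$-norm;
\item[(iii)] $c=1+(2^{1-1/p}-1)/(2-\gamma)\le2^{1-1/p}$ for the Schatten $p$-norm;
\item[(iv)] $c=\sqrt{1+h(\gamma)}$ for the Frobenius norm.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from \eqref{eq:B} and Fan dominance. Part (ii) follows from \eqref{eq:A}, since $\lambda_i(\RR)\le\|\RR\|_{(k)}/k$ for $i>k$.

For (iii), let $\mu_i=\lambda_i(\RR)$ and $s=\min\{r,m-r\}$. The nonincreasing sequence
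\[
\mu'=(\mu_1+\mu_2,\ \ldots,\ \mu_{2s-1}+\mu_{2s},\ \mu_{2s+1},\ \mu_{2s+2},\ \ldots)
\]
has $k$-th partial sum $\|\RR\|_{(k+\ell)}$, and $\|\mu'\|_{\ell_p}\le2^{1-1/p}\|\mu\|_{\ell_p}$. By \eqref{eq:A} and Fan dominance, $\|\K-\Gopt\|_{S_p}\le\|(1-\xi)\mu+\xi\mu'\|_{\ell_p}$ with $\xi=1/(2-\gamma)$. The triangle inequality gives (iii).

For (iv), put $\mb E=\K-\G$, $\mb A=\G-\Gopt$ and $\mb B=\G-\HH$. Write $\mb E=\sum_k(\lambda_k(\mb E)-\lambda_{k+1}(\mb E))\Y_k$, where $\Y_k$ projects onto $k$ leading eigenvectors of $\mb E$. By \eqref{eq:inner}, $\tr(\Y_k(\mb A-\mb B))\le h(\gamma)\|\mb B\|_{(k)}$. Summation by parts yields
\[
2\tr\big(\mb E(\mb A-\mb B)\big)\le2h(\gamma)\sum_k\lambda_k(\mb E)\lambda_k(\mb B)\le h(\gamma)\big(\|\mb E\|_F^2+\|\mb B\|_F^2\big)\le h(\gamma)\|\mb E+\mb B\|_F^2.
\]
Since $\|\mb A\|_F\le\|\mb B\|_F$, we also have $\|\mb E+\mb A\|_F^2\le\|\mb E+\mb B\|_F^2+2\tr(\mb E(\mb A-\mb B))$. This proves (iv).
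\end{proof}

\begin{remark}\label{rmk:easy}
With the same notation, $\|\mb E+\mb A\|\le\|\mb E\|+\|\mb B\|\le2\|\mb E+\mb B\|$ in every unitarily invariant norm. This is a variant of the argument in \cite[Proposition A.6]{TYUC}. McCarthy's inequality $\tr\mb E^p+\tr\mb B^p\le\tr(\mb E+\mb B)^p$ \cite{McC} improves the factor to $2^{1-1/p}$ for Schatten norms. This argument does not detect the dependence on $\gamma$ or $\ell$.
\end{remark}

The freedom in the choice of $\HH$ also lets us compare two runs of the modified method.

\begin{thm}[More landmark points cannot hurt much]\label{thm:more}
Let $\HH$ be the output of either the modified or the standard method on a subset of the $m$ landmark points. Then all the bounds of Theorem \ref{thm:main} and Corollary \ref{cor:norms} hold, where $\Gopt$ and $\gamma$ are computed from the full set.
\end{thm}

\begin{proof}
Let $\G'$ be the untruncated approximation from the subset. The subset spans a subspace of the range of $\D$, so $\G'\preceq\G$. Hence $\mb0\preceq\HH\preceq\G'\preceq\G$, and $\HH$ is admissible.
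\end{proof}

\begin{remark}\label{rmk:fun}
The proofs use only the ordering $\mb0\preceq\HH\preceq\G\preceq\K$ and the ranks of $\HH$ and $\G$. As in \cite{PMM}, these hypotheses survive the application of an operator monotone function $f$ on $[0,\infty)$ with $f(0)=0$, and $f(\Gopt)$ is a rank-$r$ truncation of $f(\G)$. The bounds therefore also compare $f(\K)-f(\Gopt)$ with $f(\K)-f(\HH)$, with $\gamma$ computed from $f(\G)$. The choice $f(x)=x/(x+\lambda)$ covers the error in the matrix $(\K+\lambda\eye)^{-1}$ of kernel ridge regression.
\end{remark}

\section{Sharpness of the Constants}\label{sec:sharp}

One might expect better constants for $\HH=\Gnys$ than for a general admissible matrix. The next theorem shows that there are none, even for in-sample landmark points.

\begin{thm}[The constants are optimal]\label{thm:sharp}
Fix $1\le r<m$, $k\ge1$ and $\gamma_0\in(0,1]$, and let $\ell=\min\{k,r,m-r\}$. Consider SPSD matrices of all orders, with $m$ in-sample landmark points, $\gamma\le\gamma_0$, and $\HH=\Gnys$.
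\begin{enumerate}
\item[(i)] The smallest coefficients for which \eqref{eq:A} and \eqref{eq:B} hold on this class are $1/(2-\gamma_0)$ and $h(\gamma_0)$, respectively. The supremum of $\|\K-\Gopt\|/\|\K-\Gnys\|$ in the spectral norm is $1+h(\gamma_0)$.
\item[(ii)] For $\gamma_0=1$, this supremum is $1+\ell/k$ in the Ky Fan $k$-norm and $2^{1-1/p}$ in the Schatten $p$-norm.
\item[(iii)] Let $\|\cdot\|$ be given by a symmetric gauge function $\varphi$ on finitely supported sequences. If $\|\K-\Gopt\|\le\|\K-\Gnys\|$ on the whole class with $\gamma_0=1$, then $\|\cdot\|$ is a multiple of the trace norm.
\end{enumerate}
The same statements hold when $\Gnys$ is replaced by the output of the modified method on the first $r$ landmark points.
\end{thm}

\begin{proof}
The upper bounds were proved in Section \ref{sec:theory}. All the lower bounds come from one construction.

\emph{The construction.} Choose $\eta\in(0,\gamma_0)$, $t\in(0,1]$, and an integer $q$ with $1\le q\le\min\{r,m-r\}$. Put
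\[
\delta=1-\eta,\qquad\alpha=1-\delta t,\qquad\va=(\sqrt\alpha,0)^T,\qquad\vb=(\sqrt{1-t},\sqrt t)^T.
\]
Let $\RR_0\succeq\vb\vb^T$ be a $2\times2$ matrix, and let $\RR_1$ be any SPSD matrix. We construct instances in the class whose errors, apart from zero blocks, satisfy
\begin{equation}\label{eq:limits}
\K-\Gnys\to\RR_0^{\oplus q}\oplus\RR_1,\qquad
\K-\Gopt\to(\RR_0+\va\va^T-\vb\vb^T)^{\oplus q}\oplus\RR_1.
\end{equation}

The matrix $\G_0=\diag(\alpha,\alpha/\eta)$ satisfies $\vb^T\G_0^{-1}\vb=1$. Hence $\G_0=\mb c\mb c^T+\vb\vb^T$ for some $\mb c\in\R^2$. Work in the orthogonal sum of $q$ planes, a copy of $\R^{r-q}$, and the space on which $\RR_1$ acts. Define a matrix $\LL$ with $m$ columns as follows.
\begin{itemize}
\item The first $r$ columns are a copy of $\mb c$ in each plane, and $\sqrt{\alpha/\eta}$ times each coordinate vector of $\R^{r-q}$.
\item The last $m-r$ columns are a copy of $\vb$ in each plane, and $m-r-q$ zero vectors.
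\end{itemize}
The nonzero eigenvalues of $\LL\LL^T$ are $\alpha/\eta$, repeated $r$ times, and $\alpha$, repeated $q$ times. Thus $\LL\LL^T-\best{\LL\LL^T}=(\va\va^T)^{\oplus q}\oplus\mb0$.

Let $\mb S=\diag(m,m-1,\ldots,1)$ and $\mb E_0=(\RR_0-\vb\vb^T)^{\oplus q}\oplus\mb0\oplus\RR_1$. For $\epsilon>0$, set
\[
\mb F=\begin{bmatrix}\epsilon\mb S\\\LL\end{bmatrix},\qquad\K=\mb F\mb F^T+(\mb0_{m\times m}\oplus\mb E_0),
\]
and select the first $m$ columns. Then $\CC=\epsilon\mb F\mb S$ and $\WW=\epsilon^2\mb S^2$. It follows that $\G=\mb F\mb F^T$ and $\Gnys=\mb F_r\mb F_r^T$, where $\mb F_r$ consists of the first $r$ columns of $\mb F$. The modified method on the first $r$ landmark points also returns $\mb F_r\mb F_r^T$, which accounts for the last sentence of the theorem. As $\epsilon\to0$, we have $\gamma\to\eta<\gamma_0$. Rank-$r$ truncation is continuous at a matrix with $\lambda_r>\lambda_{r+1}$, so \eqref{eq:limits} follows.

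For these vectors, the characteristic polynomial of $\va\va^T-\omega\vb\vb^T$ is \eqref{eq:chi}, with $\alpha$ equal to $1-\delta t$.

\emph{The coefficient in \eqref{eq:B}.} If $\eta\ge\gamma_*$, take $t=1$. Otherwise take $t=h(\eta)/\sqrt\delta$, which is at most one because $h(\eta)\le\gamma_*\le\sqrt\delta$. By the factorization in \eqref{eq:factor}, $h(\eta)$ is an eigenvalue of $\va\va^T-\vb\vb^T$. Take $q=\ell$, $\RR_0=\eye_2$ and $\RR_1=\eye_k$. The first limit in \eqref{eq:limits} is an identity matrix, with Ky Fan $k$-norm $k$. The second has Ky Fan $k$-norm at least $k+\ell h(\eta)$. Letting $\eta\uparrow\gamma_0$ proves the claims about \eqref{eq:B}, the spectral norm ($k=1$), and the Ky Fan norms.

\emph{The coefficient in \eqref{eq:A}.} Let $0<x<1/(2-\eta)$. As $t\downarrow0$,
\[
\chi_{1-x}(x)=-\big(1-(2-\eta)x\big)t+O(t^2).
\]
Fix $t$ so small that this is negative. Then $\va\va^T-(1-x)\vb\vb^T$ has an eigenvalue larger than $x$. Let $\mb y$ be a corresponding unit eigenvector, and let $\mb y'\in\R^2$ be a unit vector orthogonal to it. Since $|\vb|=1$,
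\[
(\mb y^T\va)^2-(\mb y^T\vb)^2>x\,(\mb y'^T\vb)^2.
\]
Choose $\mu_2>(\mb y'^T\vb)^2$ so that the left side still exceeds $x\mu_2$. Then choose $\mu_1\ge\mu_2$ so large that $(\mb y^T\vb)^2/\mu_1+(\mb y'^T\vb)^2/\mu_2\le1$. This ensures that
\[
\RR_0=\mu_1\mb y\mb y^T+\mu_2\mb y'\mb y'^T\succeq\vb\vb^T.
\]
Take $q=\ell$ and $\RR_1=\mu_1\eye_{k-\ell}$. The first limit in \eqref{eq:limits} has $k$ eigenvalues $\mu_1$ followed by $\ell$ eigenvalues $\mu_2$. Testing the second limit on the $\ell$ copies of $\mb y$ and the space of $\RR_1$ shows that its Ky Fan $k$-norm exceeds $k\mu_1+x\ell\mu_2$. So \eqref{eq:A} fails with coefficient $x$. Letting $\eta\uparrow\gamma_0$ completes (i).

\emph{Schatten norms and part (iii).} Let $\mu_1\ge\cdots\ge\mu_d>0$ with $d\ge2$. Take $q=t=1$, $\RR_0=\diag(\mu_1/\mu_2,1)$ and $\RR_1=\diag(\mu_3,\ldots,\mu_d)/\mu_2$. Multiply $\K$ by $\mu_2$ and let $\eta\uparrow1$. Apart from zeros, the spectra of the two limits tend to
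\[
(\mu_1,\mu_2,\mu_3,\ldots,\mu_d)\qquad\text{and}\qquad(\mu_1+\mu_2,\mu_3,\ldots,\mu_d).
\]
The choice $\mu=(1,1)$ completes (ii). Under the hypothesis of (iii), we obtain $\varphi(\mu_1+\mu_2,\mu_3,\ldots)\le\varphi(\mu)$. Repeating this step gives $\varphi(1,0,\ldots)\sum_i\mu_i\le\varphi(\mu)$. The reverse inequality is the triangle inequality.
\end{proof}

\section{Extension to Uniformly Sampled Landmark Points}\label{sec:random}

By Theorem \ref{thm:sharp}, inequality \eqref{eq:PB} cannot hold in any other norm for all choices of landmark points. We now show that it holds in every unitarily invariant norm for most choices.

Assume that $K_{ii}\le1$ for all $i$. Let $\boldsymbol\psi_1,\ldots,\boldsymbol\psi_n$ be the columns of $\PSI$. The matrix $\Sig=\PSI\PSI^T/n$ has eigenvalues $\sigma_i=\lambda_i(\K)/n$, with $\sum_i\sigma_i\le1$, and orthonormal eigenvectors $\vu_i$. Define
\[
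g=\sigma_r-\sigma_{r+1},\qquad T_m=\sum_i\min\Big\{\sigma_i,\frac1m\Big\},\qquad
v=\max_{i\le r}\frac1n\sum_{l=1}^n(\vu_i^T\boldsymbol\psi_l)^2(\vu_{r+1}^T\boldsymbol\psi_l)^2.
\]
The quantity $T_m$ measures spectral decay, since $T_m\le d/m+\sum_{i>d}\sigma_i$ for every $d$. When $\sigma_{r+1}>0$, the quantity $v$ is positive unless the $(r+1)$-th eigenvector of $\K$ has support disjoint from those of the first $r$.

\begin{thm}[Modified Nystr\"om is usually more accurate in every norm]\label{thm:random}
Suppose that $K_{ii}\le1$ for all $i$, that $\sigma_r>\sigma_{r+1}>0$, and that $v>0$. Draw $m$ landmark points independently and uniformly from the data, and put
\[
\beta=\frac{150}{mg^2}+\frac{8rT_m}{\sigma_r}.
\]
With probability at least $1-2(\beta/v)^{1/3}$,
\begin{equation}\label{eq:all}
\|\K-\Gopt\|<\|\K-\Gnys\|\qquad\text{for every unitarily invariant norm.}
\end{equation}
\end{thm}

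The proof compares two excess errors relative to $\best{\K}$. We measure the modified method in the trace norm and the standard method in the spectral norm:
\[
\varepsilon^{opt}=\frac{\tr\best{\K}-\tr\Gopt}{n},\qquad
\varepsilon^{nys}=\frac{\|\K-\Gnys\|_2-\lambda_{r+1}(\K)}{n}.
\]
The three lemmas below show that it suffices to have $\varepsilon^{opt}<\varepsilon^{nys}$, that $\varepsilon^{opt}$ is at most of order $T_m/m$, and that sampling noise typically keeps $\varepsilon^{nys}$ at least of order $1/m$.

\begin{lem}\label{lem:criterion}
If $\varepsilon^{opt}<\varepsilon^{nys}$, then \eqref{eq:all} holds.
\end{lem}

\begin{proof}
By Weyl's inequality, the numbers
\[
d_i^{opt}=\lambda_i(\K-\Gopt)-\lambda_{r+i}(\K),\qquad d_i^{nys}=\lambda_i(\K-\Gnys)-\lambda_{r+i}(\K)
\]
are nonnegative. Thus, for every $k\le n$,
\[
\sum_{i\le k}d_i^{opt}\le n\varepsilon^{opt}<n\varepsilon^{nys}=d_1^{nys}\le\sum_{i\le k}d_i^{nys}.
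\]
So there is a $c<1$ with $\|\K-\Gopt\|_{(k)}\le c\|\K-\Gnys\|_{(k)}$ for all $k$, and Fan dominance applies.
\end{proof}

Let $\mb d_1,\ldots,\mb d_m$ be the columns of $\D$. They are i.i.d., with $|\mb d_j|\le1$ and $\Ex\,\mb d_j\mb d_j^T=\Sig$. The next proof combines three known devices: the structural bound for truncation used in \cite[Appendix A.5]{TYUC} and credited there to Gu, an exchangeability argument of the kind used in \cite{MR}, and the reciprocal recursion familiar from greedy approximation \cite{Jones}.

\begin{lem}\label{lem:opt}
$\Ex\,\varepsilon^{opt}\le4rT_m/(m\sigma_r)$.
\end{lem}

\begin{proof}
Let $\mb Q_j$ project onto the orthogonal complement of $\mb d_1,\ldots,\mb d_j$, with $\mb Q_0=\eye$. The matrix $\G/n$ has the same nonzero eigenvalues as $(\eye-\mb Q_m)\Sig(\eye-\mb Q_m)$. The latter dominates $(\eye-\mb Q_m)\best{\Sig}(\eye-\mb Q_m)$, which has rank at most $r$. Therefore $\tr\Gopt/n\ge\tr((\eye-\mb Q_m)\best{\Sig})$, that is,
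\begin{equation}\label{eq:struct}
\varepsilon^{opt}\le\sum_{i\le r}\sigma_i|\mb Q_m\vu_i|^2.
\end{equation}

We first bound $\tau_j=\Ex|\mb Q_{j-1}\mb d_j|^2$ for $1\le j\le m$. Put $\mb S_j=\sum_{l\le j}\mb d_l\mb d_l^T$. Since $\mb S_j+\eye\preceq2(\mb S_{j-1}+\eye)$, we have
\[
\mb Q_{j-1}\preceq(\mb S_{j-1}+\eye)^{-1}\preceq2(\mb S_j+\eye)^{-1}.
\]
Exchangeability of $\mb d_1,\ldots,\mb d_j$ gives
\begin{equation}\label{eq:tau}
\tau_j\le\frac2j\,\Ex\tr\big(\mb S_j(\mb S_j+\eye)^{-1}\big)\le\frac2j\sum_i\min\{1,j\sigma_i\}\le\frac{2mT_m}{j}.
\end{equation}
For the middle inequality, evaluate the trace in the basis $(\vu_i)$, and note that $\mb S_j(\mb S_j+\eye)^{-1}$ is dominated by both $\eye$ and $\mb S_j$.

Now fix $i\le r$ and put $e_j=\Ex|\mb Q_j\vu_i|^2$. Let $\eta_j=\vu_i^T\mb Q_{j-1}\mb d_j/|\mb Q_{j-1}\mb d_j|$, with $\eta_j=0$ if the denominator vanishes. One Gram--Schmidt step shows that $e_{j-1}-e_j=\Ex\,\eta_j^2$. The vector $\mb d_j$ is independent of $\mb Q_{j-1}$, and $\Ex[(\vu_i^T\mb d_j)\mb d_j]=\sigma_i\vu_i$. Hence
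\[
\sigma_ie_{j-1}=\Ex\big[(\vu_i^T\mb d_j)(\vu_i^T\mb Q_{j-1}\mb d_j)\big]\le\Ex\big[|\eta_j|\,|\mb Q_{j-1}\mb d_j|\big]\le\sqrt{(e_{j-1}-e_j)\,\tau_j}.
\]
If $e_m>0$, this and \eqref{eq:tau} give
\[
\frac1{e_j}-\frac1{e_{j-1}}\ge\frac{e_{j-1}-e_j}{e_{j-1}^2}\ge\frac{\sigma_i^2\,j}{2mT_m}.
\]
Summing over $j$ yields $e_m\le4T_m/(m\sigma_i^2)$, which also holds if $e_m=0$. Substitute this in \eqref{eq:struct}.
\end{proof}

The standard method performs PCA on the landmark points, so it inherits the sampling error $\DEL=\D\D^T/m-\Sig$. The next lemma turns the usual first-order perturbation of eigenvectors into a lower bound on its error.

\begin{lem}\label{lem:nys}
For every $i\le r$, we have $\sqrt{\varepsilon^{nys}}\ge|\vu_i^T\DEL\vu_{r+1}|-5\|\DEL\|_2^2/g$.
\end{lem}

\begin{proof}
Let $\PI$ project onto $\vu_1,\ldots,\vu_r$. Let $\widehat\PI$ project onto the leading eigenvectors of $\Sig+\DEL$ used by the standard method, completed by null vectors to rank $r$ if $\rank(\D)<r$. By Section \ref{sec:methods}, $\K-\Gnys\succeq\PSI^T(\eye-\widehat\PI)\PSI$.

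By counting dimensions, the span of $\vu_1,\ldots,\vu_{r+1}$ contains a unit vector $\mb y$ with $\widehat\PI\mb y=\mb0$. Choose its sign so that $\mb y^T\vu_{r+1}\ge0$. Then
\[
\|\K-\Gnys\|_2/n\ge\|(\eye-\widehat\PI)\Sig(\eye-\widehat\PI)\|_2\ge\mb y^T\Sig\mb y.
\]
On this span, the eigenvalues of $\Sig-\sigma_{r+1}\eye$ lie in $[0,1]$. Therefore
\[
\varepsilon^{nys}\ge\mb y^T(\Sig-\sigma_{r+1}\eye)\mb y\ge|(\Sig-\sigma_{r+1}\eye)\mb y|^2\ge|\widehat\PI\Sig\mb y|^2=|\widehat\PI\DEL\mb y|^2.
\]
The equality holds because $\widehat\PI$ commutes with $\Sig+\DEL$ and annihilates $\mb y$.

By the choice of sign,
\[
|\mb y-\vu_{r+1}|^2\le2\big(1-(\mb y^T\vu_{r+1})^2\big)=2|\PI\mb y|^2\le2\|\PI-\widehat\PI\|_2^2.
\]
It follows that $|\widehat\PI\DEL\mb y|\ge|\PI\DEL\vu_{r+1}|-(1+\sqrt2)\|\DEL\|_2\|\PI-\widehat\PI\|_2$. Lemma \ref{lem:DK} and $2+2\sqrt2<5$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
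Put $\rho=(\beta/v)^{1/3}$. We may assume that $\rho<1$. Let $i$ attain the maximum in the definition of $v$, and set
\[
\zeta=\sqrt m\,\vu_i^T\DEL\vu_{r+1},\qquad Z=\sqrt m\,\big(\sqrt{\varepsilon^{opt}}+5\|\DEL\|_F^2/g\big).
\]
By Lemmas \ref{lem:criterion} and \ref{lem:nys}, \eqref{eq:all} can fail only if $|\zeta|\le Z$.

The matrices $\mb X_j=\mb d_j\mb d_j^T-\Sig$ are independent and centered, with $\|\mb X_j\|_F^2\le2$ and $\Ex\|\mb X_j\|_F^2\le1$. Expanding the fourth moment gives
\[
\Ex\Big\|\sum_j\mb X_j\Big\|_F^4\le m\,\Ex\|\mb X_1\|_F^4+3m(m-1)\big(\Ex\|\mb X_1\|_F^2\big)^2\le3m^2.
\]
Thus $\Ex\|\DEL\|_F^4\le3/m^2$. Together with Lemma \ref{lem:opt}, this gives
\[
\Ex Z^2\le2m\,\Ex\,\varepsilon^{opt}+\frac{50m}{g^2}\,\Ex\|\DEL\|_F^4\le\beta.
\]
By Markov's inequality, $\Pr\{Z>\rho\sqrt v\}\le\beta/(\rho^2v)=\rho$.

On the other hand, $\zeta=m^{-1/2}\sum_j(\vu_i^T\mb d_j)(\vu_{r+1}^T\mb d_j)$. The summands have mean zero and variance $v$. They are bounded by $1/2$ in absolute value, so their third absolute moment is at most $v/2$. By Lemma \ref{lem:BE},
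\[
\Pr\{|\zeta|\le\rho\sqrt v\}\le\sqrt{2/\pi}\,\rho+(mv)^{-1/2}.
\]
Since $g\le1$, we have $\beta\ge150/m$, and so $(mv)^{-1/2}\le\rho^{3/2}/\sqrt{150}\le\rho/10$. The failure probability is therefore at most $(1+0.8+0.1)\rho<2\rho$.
\end{proof}

The bound has no explicit dependence on $n$ or on the dimension of the data. For the Gaussian kernel, the condition $v>0$ is automatic.

\begin{cor}\label{cor:gauss}
Let $\kappa$ be a fixed Gaussian kernel, and let the data be i.i.d.\ from a compactly supported distribution. Suppose that the eigenvalues of $\Sig_\infty=\Ex[\Phi(\mb x)\otimes\Phi(\mb x)]$ satisfy $\sigma_r^\infty>\sigma_{r+1}^\infty>0$. If the landmark points are drawn as in Theorem \ref{thm:random}, and $m=m(n)\to\infty$ at any rate, then the probability of \eqref{eq:all} tends to one as $n\to\infty$.
\end{cor}

\begin{proof}
By compactness, all entries of $\K$ are at least some $\kappa_0>0$ that does not depend on $n$. By Perron's theorem, we can take $\vu_1=\PSI\mb w$ with $\mb w$ entrywise nonnegative. Then $1=|\vu_1|\le\sum_lw_l$, so $\vu_1^T\boldsymbol\psi_l=(\K\mb w)_l\ge\kappa_0$ for every $l$. Hence $v\ge\kappa_0^2\sigma_{r+1}$.

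Regard $\Sig$ as an operator on the feature space. The strong law of large numbers in the separable Banach space of trace-class operators gives $\|\Sig-\Sig_\infty\|_*\to0$ almost surely. By the Lidskii--Mirsky inequality, $\sum_i|\sigma_i-\sigma_i^\infty|\le\|\Sig-\Sig_\infty\|_*$. Thus $g$, $\sigma_r$ and $v$ are eventually bounded away from zero. Moreover,
\[
T_m\le\sum_i\min\{\sigma_i^\infty,1/m\}+\|\Sig-\Sig_\infty\|_*\to0,
\]
because $\sum_i\sigma_i^\infty=1$. So $\beta/v\to0$ almost surely. Apply Theorem \ref{thm:random} conditionally on the data, and use bounded convergence.
\end{proof}

\begin{remark}
Sampling with and without replacement differ by at most $m^2/(2n)$ in total variation. Theorem \ref{thm:random} therefore holds without replacement once this term is added to the failure probability.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have extended the trace norm comparison of the modified and standard Nystr\"om methods to all unitarily invariant norms and arbitrary landmark points. In the worst case, the modified method loses a factor $2^{1-1/p}$ in the Schatten $p$-norm and a factor $1+h(\gamma)$ in the spectral norm, and neither constant can be reduced. Under uniform sampling, for a nondegenerate kernel matrix with a decaying spectrum and enough landmark points, it is with high probability strictly better in all these norms at once.

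Two points remain open. The gap-dependent Frobenius constant $\sqrt{1+h(\gamma)}$ is shown to be sharp only at $\gamma=1$. Also, the constants in Theorem \ref{thm:random} are too large to cover the values $m\le10$ used in the experiments of \cite{PB}, so the theorem accounts for the behavior observed there only when $m$ is large.

\end{document}
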